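# Random Reshuffling Can Destroy Acceleration: Limits of the SDCA/Finito Midpoint Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** An appendix of the SAGA paper proposes a method midway between SDCA and Finito, and reports that it seems robust to permuted access orders. We determine how far this method can be improved by freeing its step size, for $n$ terms with condition number $\kappa$. Under sampling with replacement we find its exact worst-case rate at every step size. It always converges, and the best step attains the optimal complexity $O(n+\sqrt{n\kappa})$. Our main result is that this acceleration is lost when the data are re-permuted on each pass. For $n\ge5$ and large $\kappa/n$, every step size then has complexity $\Omega(\kappa)$. The accelerating steps diverge exponentially on a ridge regression problem, almost surely so when $n$ is large. The original step size matches this lower bound once $\kappa\ge n\log n$.

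## 1 Introduction

Incremental gradient methods are usually analysed with independent indices and often run with a fresh permutation on each pass. The change is expected to be harmless, at least after retuning the step size. We exhibit a method that is optimal with independent indices, and whose dependence on the condition number is squared by this change, however the step is retuned.

The objective is
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),$$
with $n\ge2$ terms that are $\mu$-strongly convex and have $L$-Lipschitz gradients $f_i'$. We write $x^*$ for the minimiser, $\kappa=L/\mu>1$ and $N=n-1$.

The method comes from Appendix A of Defazio, Bach and Lacoste-Julien [1]. They derive it by moving the strong convexity in SDCA inside the terms, which fixes its step size. They also observe experimentally that it tolerates permuted orders. We show that the observation is correct at their step size and false at the step sizes that accelerate the method.

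Section 2 gives the algorithm and the rates, and Section 3 compares them with earlier work. Section 4 describes the hard problem. Section 5 proves the main theorems, with lemmas and supporting results deferred to the appendices.

## 2 Midpoint Algorithm

Let $\operatorname{prox}^{g}_\gamma(y)=\operatorname{argmin}_x\{g(x)+\frac1{2\gamma}\|x-y\|^2\}$. Fix a step size $\gamma>0$ and set $\phi_i^0=x^0$ for all $i$.

> **Midpoint algorithm, step $k+1$:**
>
> 1. Take the next index $j$ of the access order.
> 2. Compute
> $$x^{k+1}=\operatorname{prox}^{f_j}_\gamma\Big(\frac1N\sum_{i\ne j}\phi_i^k-\gamma\sum_{i\ne j}f_i'(\phi_i^k)\Big).$$
> 3. Set $\phi_j^{k+1}=x^{k+1}$ and keep the other entries.

The method of [1] is the case $\gamma=\gamma_0:=1/(N\mu)$. It suffices to store $z_i=\phi_i-N\gamma f_i'(\phi_i)$ and $S=\sum_iz_i$, since the proximal step gives
$$N\big(x^{k+1}+\gamma f_j'(x^{k+1})\big)=S^k-z_j^k,\qquad S^{k+1}=nx^{k+1}.\tag{1}$$

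We compare two orders. In the *iid* order the indices are independent and uniform. In the *permuted* order each pass of $n$ steps follows a new, independent, uniform permutation.

Let $\mathcal E^k=\frac1n\sum_i\|\phi_i^k-x^*\|^2$. Let $\rho$ be the supremum of $\limsup_k(\mathbb E\,\mathcal E^k)^{1/k}$ over all problems and starting points, in any dimension. The *complexity* is $\tau=1/(1-\rho)$, with $\tau=\infty$ if $\rho\ge1$. Accuracy $\varepsilon$ thus takes about $\tau\log(1/\varepsilon)$ steps.

For the iid order, Theorem 1 gives $\tau_{\rm iid}(\gamma)$ exactly. It is finite for every $\gamma$, and
$$\min_\gamma\tau_{\rm iid}(\gamma)=\tau_*:=\frac12\Big(n+\sqrt{n^2+N(\kappa-1)^2/\kappa}\Big)\le n+\frac12\sqrt{n\kappa}.$$
For the permuted order, with $n\ge5$ and $\kappa/n$ above an absolute constant, Theorems 2 and 3 give
$$\inf_\gamma\tau_{\rm perm}(\gamma)=\Omega(\kappa),\qquad \tau_{\rm perm}(\gamma_0)=O(\kappa+n\log n).$$

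The constants in Theorem 2 are absolute, but we have not optimised them. The cases $n=3,4$ and time-varying steps are not covered.

## 3 Related Work

The table summarises the complexities when $n\ge5$ and $\kappa$ exceeds a large multiple of $n\log n$.

| Step size | iid order | Permuted order |
|---|---|---|
| $\gamma_0$, as in [1] | $n+\kappa/2$, to within 1 | $\Theta(\kappa)$ |
| $\gamma\asymp1/\sqrt{nL\mu}$ | $\Theta(\sqrt{n\kappa})$ | diverges |
| Best for that order | $\tau_*$ | $\Theta(\kappa)$ |

### SDCA and Finito

The midpoint method connects SDCA [2] with Finito [3]. Defazio's thesis [4] studies it at the step $\gamma_0$ under the name Prox-Finito. At that step it is a dual coordinate method, so unaccelerated iid bounds also follow from coordinate descent theory [5]. We use that interpretation only in Appendix B.

### Point-SAGA

The idea that a proximal step can accelerate a table method without momentum is due to Defazio [6]; see also [7]. The order $\sqrt{n\kappa}$ is optimal for gradient and proximal oracles [8]. Theorem 1 shows that the older method of [1] attains it too. The proof combines a quadratic Lyapunov function with a sector inequality, in the manner of [9]. Point-SAGA does not average a table of iterates, and we make no claim about its behaviour under permutation.

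### Permuted orders

Positive results for permutations cover coordinate descent [10, 11] and stochastic gradient descent [12]. On the negative side, the Recht–Ré matrix inequality is false [13, 14], with step-size thresholds given in [15]. De Sa [14] also constructs a learning problem on which replacement wins, and SAG is known to behave poorly under permutation in experiments [16].

The counterexamples in [13–15] compare the two orders using the same update maps. Here each order gets its own best step size, and the gap $\sqrt{\kappa/n}$ is unbounded. We know of no earlier separation of this kind for an optimal finite-sum method. Our data have the permutation-invariant Gram matrix that Lee and Wright [10] used to demonstrate the benefit of permutations.

## 4 The Example

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the subspace $\mathbb R^n_0$ of zero-sum vectors. On $\mathbb R\times\mathbb R^n_0$, for a small $\theta\in(0,1)$, take
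$$f_i(x)=\frac\mu2\|x\|^2+\frac\ell2\langle v_i,x\rangle^2,\qquad v_i=(1,\theta\Pi e_i),\qquad \ell=\frac{L-\mu}2.\tag{2}$$
This is ridge regression with nearly parallel data vectors, and $x^*=0$. Start from any nonzero $x^0$ whose first component is zero.

Put $\sigma=N\gamma\mu$, $\nu=n/(N\gamma\ell)$ and $y_i=\langle v_i,\phi_i\rangle/\nu$. Then
$$\frac Sn=\frac{1-\sigma}n\sum_i\phi_i-\sum_iy_iv_i.\tag{3}$$
We use the following quantities at the start of a pass.

- Write $\phi_i=(s_i,u_i)$ and $S/n=(s,u)$.
- The slowly varying quantities are $m=\frac1n\sum_iu_i$ and $p=\Pi y$.
- The deviations are $w_i=u_i-m$. We write $w_{ij}$ for coordinate $j$ of $w_i$, and define $h\in\mathbb R^n$ by $h_i=w_{ii}/n$.
- The constants are $q=n/N$, $b=1+1/n$, $c=q^n-1$ and $\epsilon=1/(nN)$. For $n\ge5$ we have $1.71<c<2.06$.
- The energy is $H=b\|m\|^2+c\|p\|^2$.

Call a state *regular* if $H>0$, $|s|\le8\theta\sqrt H$, and $\|u_i-u_j\|\le8\theta\sqrt H$ for all $i,j$. The initial state is regular, because its entries coincide and $s=0$.

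Informally, a pass rotates $(m,p)$ through a small angle. For large $n$, the mean motion loses a fraction $(c-1)\theta^2$ of the energy. Each index also receives a kick determined by its random predecessor, and these kicks add a fraction $c\theta^2/2$. Since $c\to e-1$, the net gain is $(3-e)\theta^2/2>0$.

## 5 Theory

Adding linear terms that sum to zero does not change the iterates. Except in Appendix C, we therefore assume $x^*=0$, $f_i(0)=0$ and $f_i'(0)=0$. A superscript $+$ denotes the value after one pass, and expectations of such values are conditional on the state before it. All $O(\cdot)$ constants are absolute, and in particular independent of $n$.

We need three lemmas, proved in Appendix A.

**Lemma 1.** *Let $\tau>n$ satisfy*
$$\frac{Nt}{\tau-N}+\frac1{t(\tau-1)}\le2\tag{4}$$
*at $t=\gamma\mu$ and at $t=\gamma L$. Then for all $x$ and $g=\gamma f_j'(x)$,*
$$\frac{\|x-Ng\|^2}{\tau-n}+\frac{n(n-2)\|x\|^2}{\tau-1}\le\frac{N^2\|x+g\|^2}{\tau}.$$
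*Equality holds if $g=tx$ and (4) is an equality at $t$.*

**Lemma 2.** *Consider (2) with $n\ge5$, $\theta$ below an absolute constant, and $\sigma,\nu\le\theta^3$. Start a pass from a regular state with $H=1$. For every permutation the new state is regular, and $m^+-m$, $p^+-p$, $h$, $h^+$ are $O(\theta)$. For a uniform permutation,*
$$\mathbb E\,m^+=m-c\theta p-(bc-b-\epsilon)\theta^2m+O(\theta^3),\tag{5}$$
$$\mathbb E\,p^+=p+b\theta m-(c-\epsilon)\theta^2p+\eta\theta\Pi h+O(\theta^3),\tag{6}$$
$$\mathbb E\,h^+=-\zeta h+O(\theta^2),\tag{7}$$
$$\mathbb E\Big[\|p^+-p\|^2+\tfrac Nn\big((s^+)^2-s^2\big)\Big]=2(b-n^{-2})\theta^2\|m\|^2+O(\theta^3),\tag{8}$$
$$\mathbb E(H^+-H)^2=O(\theta^2/n+\theta^4),\tag{9}$$
*where $\eta=O(1)$ and $\zeta\in[-\frac14,\frac14]$ depend only on $n$.*

**Lemma 3.** *If $N\gamma\mu\le\frac12$, then $\tau_{\rm perm}(\gamma)\ge1/(8\gamma\mu)$. If $\gamma L\ge40$, then $\tau_{\rm perm}(\gamma)\ge n\gamma L/64$.*

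**Theorem 1.** *For $t>0$, let $\bar\tau(t)$ be the unique $\tau>N$ giving equality in (4). For every $\gamma>0$,*
$$\tau_{\rm iid}(\gamma)=\max\{\bar\tau(\gamma\mu),\bar\tau(\gamma L)\}.$$

*Proof.* The left side of (4) decreases in $\tau$ and equals $Nt+1/(Nt)$ at $\tau=n$. Hence $\bar\tau(t)\ge n$, with equality only if $Nt=1$. Let $\tau$ be the maximum in the statement. Since $\mu<L$, we have $\tau>n$. Define
$$Q^k=\sum_i\|z_i^k\|^2,\qquad T^k=\frac{Q^k}{\tau-n}+\frac{(n-2)\|S^k\|^2}{n(\tau-1)}.$$
By (1) and Lemma 1 at $x=x^{k+1}$,
$$T^{k+1}\le\frac{Q^k-\|z_j^k\|^2}{\tau-n}+\frac{\|S^k-z_j^k\|^2}\tau .$$
The average of $\|S^k-z_j^k\|^2$ over $j$ is $(1-2/n)\|S^k\|^2+Q^k/n$. The right side therefore averages to exactly $(1-1/\tau)T^k$.

Equation (1) and monotonicity of $f_j'$ give $\|x^{k+1}\|^2\le Q^k$. Also
$$\mathbb E\,\mathcal E^{k+1}=(1-1/n)\,\mathbb E\,\mathcal E^k+\mathbb E\|x^{k+1}\|^2/n.$$
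As $\tau>n$, it follows that $\tau_{\rm iid}\le\tau$.

For the converse, take every $f_i(x)=\lambda x^2/2$, where $\lambda\in\{\mu,L\}$ attains the maximum. Lemma 1 is then an equality, so $\mathbb E\,T^k=(1-1/\tau)^kT^0$. Here $T^0>0$ for $x^0\neq0$ because $N\gamma\lambda\ne1$, and $T^k$ is at most a fixed multiple of $\mathcal E^k$. ∎

**Corollary 1.** *The minimum of $\tau_{\rm iid}$ is $\tau_*$, attained at $\gamma_*=\dfrac{2(\tau_*-N)}{N(L+\mu)}$. Moreover $N+\kappa/2<\tau_{\rm iid}(\gamma_0)\le n+\kappa/2$.*

*Proof.* When (4) has solutions $t$, they form an interval $[t_1,t_2]$ with
$$t_1+t_2=\frac{2(\tau-N)}N,\qquad t_1t_2=\frac{\tau-N}{N(\tau-1)}.$$
It contains some $[\gamma\mu,\gamma L]$ exactly when $t_2/t_1\ge\kappa$. This rearranges to $\tau(\tau-n)\ge N(\kappa-1)^2/(4\kappa)$, and equality gives $\tau_*$ and $\gamma_*$. For the last claim, evaluate (4) at $t=\kappa/N$ and the two stated values of $\tau$. ∎

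**Theorem 2.** *There are positive absolute constants $\theta,\delta,C,n_0$ such that the following holds for the permuted order whenever $n\ge5$ and $\kappa\ge C^2n$.*

*(a) If $C/L\le\gamma\le1/(Cn\mu)$, the method diverges on (2):*
$$\inf_{t\ge0}\,(1+\delta)^{-t}\,\mathbb E\,\mathcal E^{tn}>0.$$
*If $n\ge n_0$, this also holds almost surely with the expectation removed.*

*(b) For every $\gamma>0$, $\ \tau_{\rm perm}(\gamma)\ge\kappa/(64C)$.*

*Proof.* We fix $\theta\le\frac12$ below and set $C=5\theta^{-3}$. In the range of (a) we have $\sigma\le1/C$ and $\nu\le5/(\gamma L)$, so both are at most $\theta^3$. The iteration is linear, so Lemma 2 applies to every pass after rescaling to $H=1$.

Let $U=H+c\frac Nn s^2$. Use $\mathbb E\|m^+\|^2\ge\|\mathbb E\,m^+\|^2$ together with (5), (6) and (8). The first-order terms $\pm2bc\theta\langle m,p\rangle$ cancel, leaving
$$\mathbb E\,U^+-U\ge\theta^2\big(A_m\,b\|m\|^2+A_p\,c\|p\|^2\big)+2c\eta\theta\langle p,h\rangle-O(\theta^3),$$
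where
$$A_m=2c-\frac{2c}{n(n+1)}-2(bc-b-\epsilon),\qquad A_p=bc-2(c-\epsilon).$$
Two corrections equalise these coefficients and remove the term in $h$. By (5)–(7),
$$\mathbb E\langle m^+,p^+\rangle-\langle m,p\rangle=\theta\big(b\|m\|^2-c\|p\|^2\big)+O(\theta^2),$$
$$\mathbb E\langle p^+,h^+\rangle-\langle p,h\rangle=-(1+\zeta)\langle p,h\rangle+O(\theta^2).$$
Define
$$V=U+\frac{A_p-A_m}2\,\theta\langle m,p\rangle+\frac{2c\eta}{1+\zeta}\,\theta\langle p,h\rangle .$$
On regular states $V=(1+O(\theta))H$, and
$$\mathbb E\,V^+\ge\big(1+G_n\theta^2-O(\theta^3)\big)V,\tag{10}$$
where
$$G_n=\frac{A_m+A_p}2=\frac{3-q^n}2\Big(b+\frac2{n(n+1)}\Big)+\frac4{n(n^2-1)}.$$
The sequence $q^n$ decreases to $e$, and $(6/5)^6<2.99$. Direct evaluation gives $G_5=17/30720$. Hence $G_n>1/2000$ for all $n\ge5$.

For small enough $\theta$, (10) gives $\mathbb E\,V^+\ge(1+\delta)V$ with $\delta=\theta^2/4000$. Since $V$ is a quadratic form in the table, it is at most a fixed multiple of $\mathcal E$. This proves divergence in expectation.

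For the almost sure claim put $r=V^+/V-1$. Then $r=O(\theta)$ always. Since $V^+-V=H^+-H+O(\theta^2)$, (9) gives $\mathbb E\,r^2=O(\theta^2/n+\theta^4)$. Using $(1+r)^{-1}\le1-r+2r^2$,
$$\mathbb E[V/V^+]\le1-G_n\theta^2+O(\theta^3+\theta^2/n)\le1-\delta$$
for small enough $\theta$ and $n\ge n_0$. Let $V_t$ be the value after $t$ passes. Then $(1+\delta)^t/V_t$ is a nonnegative supermartingale, so it is almost surely bounded. This completes (a).

For (b), the steps covered by (a) have $\tau_{\rm perm}=\infty$. If $\gamma<C/L$, then $N\gamma\mu\le1/C$, and Lemma 3 gives $\tau_{\rm perm}\ge\kappa/(8C)$. If $\gamma>1/(Cn\mu)$, then $\gamma L\ge\kappa/(Cn)\ge40$, and Lemma 3 gives $\tau_{\rm perm}\ge\kappa/(64C)$. ∎

## References

1. A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. NIPS, 2014.
2. S. Shalev-Shwartz, T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. JMLR, 2013.
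3. A. Defazio, T. Caetano, J. Domke. Finito: A faster, permutable incremental gradient method for big data problems. ICML, 2014.
4. A. Defazio. New optimisation methods for machine learning. PhD thesis, arXiv:1510.02533.
5. Z. Lu, L. Xiao. On the complexity analysis of randomized block-coordinate descent methods. Math. Program., 2015.
6. A. Defazio. A simple practical accelerated method for finite sums. NIPS, 2016.
7. L. Condat, P. Richtárik. A simple linear convergence analysis of the Point-SAGA algorithm. arXiv:2405.19951.
8. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NIPS, 2016.
9. B. Hu, P. Seiler, A. Rantzer. A unified analysis of stochastic optimization methods using jump system theory and quadratic constraints. COLT, 2017.
10. C.-P. Lee, S. Wright. Random permutations fix a worst case for cyclic coordinate descent. IMA J. Numer. Anal., 2019.
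11. Tight complexity of randomly permuted coordinate descent. arXiv:2612.09654.
12. Z. Liu. Random reshuffling for smooth convex optimization: Dominates stochastic gradient descent. arXiv:2611.07406.
13. Z. Lai, L.-H. Lim. Recht–Ré noncommutative arithmetic-geometric mean conjecture is false. ICML, 2020.
14. C. De Sa. Random reshuffling is not always better. NeurIPS, 2020.
15. Why and when does random reshuffling beat SGD? arXiv:2612.12053.
16. M. Schmidt, N. Le Roux, F. Bach. Minimizing finite sums with the stochastic average gradient. Math. Program., 2017.
17. Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.
18. D. Nagaraj, P. Jain, P. Netrapalli. SGD without replacement: Sharper rates for general smooth convex functions. ICML, 2019.
19. O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization. ICML, 2013.
20. G. Lan, Y. Zhou. An optimal randomized incremental gradient method. Math. Program., 2018.

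## A Lemmas

### Proof of Lemma 1

Expanding the squares, the left side minus the right side equals
$$\frac{nN(\tau-N)}{\tau(\tau-n)}\left[\frac{N\|g\|^2}{\tau-N}+\frac{\|x\|^2}{\tau-1}-2\langle x,g\rangle\right].$$
Let $[t_1,t_2]\supseteq[\gamma\mu,\gamma L]$ be the set of $t>0$ satisfying (4). The bracket equals $\frac N{\tau-N}\langle g-t_1x,g-t_2x\rangle$. This is nonpositive because $\gamma f_j$ is $t_1$-strongly convex and $t_2$-smooth with minimiser $0$ [17, Thm. 2.1.12]. It vanishes when $g=t_1x$ or $g=t_2x$. ∎

### Proof of Lemma 2

Let $\pi$ be the permutation and $k(j)$ the position of $j$. Let $(s^k,u^k)$ be the value of $S/n$ after $k$ steps of the pass, which is the iterate for $k\ge1$. Put $d=y^+-y$.

Define the predecessor matrix $P$ by $(Pv)_{\pi_k}=v_{\pi_{k-1}}$ for $k\ge2$ and $(Pv)_{\pi_1}=0$. Define also
$$D_1=\operatorname{diag}(q^{k(j)}),\qquad D_2=\operatorname{diag}(q^{n+1-k(j)}-1).$$

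**Expansion of one pass.** Regularity gives $\|w_i\|\le8\theta$ and $\|h\|\le8\theta$. By the definition of $y$,
$$s_i=\nu y_i-\theta(m_i+nh_i),\qquad\text{so}\qquad |s_i|\le\nu\|y\|+O(\theta).$$
The first component of (3) gives $|\sum_iy_i|\le|s|+\max_i|s_i|$. Together with $\|\Pi y\|\le1$, this implies $\|y\|=O(1)$.

Taking differences in (3), with $j=\pi_k$,
$$u^k-u^{k-1}=\tfrac{1-\sigma}n(u^k-u_j)-\theta d_j\Pi e_j,\tag{11}$$
$$s^k-s^{k-1}=\tfrac{1-\sigma}n(s^k-s_j)-d_j,\qquad s^k=\nu y_j^+-\theta(u^k)_j.\tag{12}$$
Solve (11) from $u^0=(1-\sigma)m-\theta p$. Setting $\sigma=0$ changes each coefficient of the solution by a factor $1+O(\theta^3)$, so
$$u^k=m-\theta q^kp-B^k-\theta\Pi\sum_{l\le k}q^{k-l+1}d_{\pi_l}e_{\pi_l}+O\big(\theta^3(1+\|d\|)\big),\tag{13}$$
where
$$B^k=\frac1N\sum_{l\le k}q^{k-l}w_{\pi_l}.$$
Here $B^k=O(\theta)$ and the term in $d$ is $O(\theta\|d\|)$. These bounds and the error bound remain valid if $k$ is chosen separately for each coordinate. Indeed, coordinate $j$ of these two terms is at most $\frac{q^n}N\sum_i|w_{ij}|$ and $\theta q^n(|d_j|+\|d\|/\sqrt n)$ in absolute value.

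Put $a_j=(u^{k(j)})_j$ and $\beta_j=(B^{k(j)})_j$. Then $\beta=O(\theta)$, and (13) and (12) give
$$a=m-\theta D_1p-\beta+O(\theta\|d\|+\theta^3),$$
$$d=se_{\pi_1}+\theta\big(\tfrac NnI-P\big)a+\tfrac\theta nm+\theta h+O\big(\theta^3(1+\|d\|)\big).$$
Thus $\|d\|=O(\theta)$, and
$$d=\theta(I-P)m+se_{\pi_1}+\theta h-\theta\big(\tfrac NnI-P\big)(\theta D_1p+\beta)+O(\theta^3).\tag{14}$$
We have $p^+=p+\Pi d$ and $u^n=(1-\sigma)m^+-\theta p^+$. Hence
$$m^+=m-c\theta p-B^n-\theta\Pi D_2d+O(\theta^3),\tag{15}$$
$$h^+=(a-m^+)/n,\qquad s^+=-\theta m_{\pi_n}+O(\theta^2).\tag{16}$$
The claimed $O(\theta)$ bounds follow, and $H^+=1+O(\theta)$.

**Regularity.** The point $m-B^k$ is a convex combination of the $u_{\pi_l}$, with weights
$$\frac{q^k}n\big(1-q^{1-l}\mathbf 1_{l\le k}\big)\ge\frac{1-q^{1-l}}n.$$
The lower bounds do not depend on $k$ and sum to $q^{-n}\ge\frac14$. So the points $m-B^k$ have diameter at most $\frac34\cdot8\theta$.

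Since $c\|p\|\le\sqrt c<1.5$, (13) shows that the new entries $u^1,\dots,u^n$ have diameter at most $7.5\theta+O(\theta^2)$. Also $|s^+|\le\theta+O(\theta^2)$. The new state is therefore regular for small $\theta$.

**Means.** For $v\in\mathbb R^n_0$ and $k\ge2$,
$$\mathbb E[v_{\pi_{k-1}}\mid\pi_k=j]=-v_j/N.$$
Also $\sum_{k=1}^nq^k=nc$ and $\sum_{k=1}^Nq^k=Nc-1$. Consequently
$$\mathbb E\,Pm=-m/n,\qquad \mathbb E\,D_1p=cp,\qquad \mathbb E\,PD_1p=-\epsilon(Nc-1)p,$$
$$\mathbb E\,D_2m=(c-1)m,\qquad \mathbb E\,D_2Pm=-\epsilon(Nc-n)m.$$
The vectors $B^n$, $\Pi e_{\pi_1}$ and $\Pi D_2e_{\pi_1}$ have mean zero. Substituting (14) into (15) now gives (5).

All rows and columns of $(w_{ij})$ sum to zero. Hence
$$\mathbb E[\beta_j\mid k(j)=k]=(1+q-q^k)\,w_{jj}/N,$$
and so $\mathbb E\beta=n\zeta h$ with $\zeta=(1+q-c)/N$. This has absolute value at most $\frac14$, and (16) gives (7).

Given $\pi_k=j$ and $\pi_{k-1}=i$, the mean of $(P\beta)_j$ is
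$$\frac1N\Big[w_{ii}-\frac{w_{ii}+w_{ji}}{n-2}\sum_{l=1}^{k-2}q^l\Big].$$
Averaging over $i\ne j$ turns $w_{ii}$ into $(\sum_lw_{ll}-w_{jj})/N$ and $w_{ji}$ into $-w_{jj}/N$. So $\mathbb E\,\Pi P\beta=\eta_1\Pi h$, where $\eta_1=O(1)$ depends only on $n$. Taking the mean of (14) gives (6), with $\eta=1-N\zeta+\eta_1$.

**Second moments.** The entries of $(I-P)m$ sum to $m_{\pi_n}$. Therefore
$$\|\Pi(I-P)m\|^2=2\|m\|^2-2\langle m,Pm\rangle-b\,m_{\pi_n}^2,$$
whose mean is $(2+n^{-1}-n^{-2})\|m\|^2$. The inner product of $\Pi(I-P)m$ with $\Pi e_{\pi_1}$ is $m_{\pi_1}-m_{\pi_n}/n$, which has mean zero. By (14),
$$\mathbb E\|\Pi d\|^2=(2+n^{-1}-n^{-2})\theta^2\|m\|^2+\tfrac Nns^2+O(\theta^3).$$
By (16), $\mathbb E(s^+)^2=\theta^2\|m\|^2/n+O(\theta^3)$. This proves (8).

Finally, (14) and (15) give
$$H^+-H=-\tfrac{2c\theta}n\langle m,p\rangle+2cs\,p_{\pi_1}-2b\langle m,B^n\rangle-2c\theta\langle p,Pm\rangle+O(\theta^2).$$
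The first two terms have second moment $O(\theta^2/n)$. So does the third: the variables $\langle m,w_{\pi_l}\rangle$ are $O(\theta)$, centred and negatively correlated, and their weights are positive and $O(1/n)$.

For the fourth, expand the square of $\sum_{k\ge2}p_{\pi_k}m_{\pi_{k-1}}$. Use $\|m\|_1,\|p\|_1\le\sqrt n$ and $\sum_i|m_ip_i|\le1$.

- Pairs with equal $k$ contribute at most $1/n$ in expectation.
- Pairs with adjacent $k$ contribute at most $2/N$.
- The remaining pairs contribute $\epsilon\sum p_im_jp_km_l$, summed over distinct indices. Summing over $l$ replaces $m_l$ by $-(m_i+m_j+m_k)$, so this is at most $3/N$.

This proves (9). ∎

### Proof of Lemma 3

For the first claim take every $f_i(x)=\mu x^2/2$ and $x^0=1$. Each new entry is $\alpha^{n/2}$ times the mean of the other entries, where
$$\alpha^{n/2}=\frac{1-N\gamma\mu}{1+\gamma\mu}\ge e^{-2n\gamma\mu}.$$
Date each entry by the step that wrote it, giving the initial entries the dates $0,\dots,1-n$. An entry with date $k$ is at least $\alpha^{k+n}$. This follows by induction and Jensen's inequality, since the other $N$ dates average at most $k-n/2$. Thus $\rho\ge\alpha^2\ge1-8\gamma\mu$.

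For the second claim take every $f_i(x)=Lx^2/2$, and put $\alpha=n/(N(1+\gamma L))\le2/(\gamma L)\le\frac1{20}$. Within a pass, (1) reads
$$S^k=\alpha(S^{k-1}-z_{\pi_k}),\qquad z_{\pi_k}^+-z_{\pi_k}=S^k-S^{k-1}.$$
Suppose $|S^0|\le4\alpha\|z\|$. The first equation gives $\|(S^1,\dots,S^n)\|\le2\alpha\|z\|$, and the second then gives $\|z^+\|\ge(1-8\alpha)\|z\|$. Hence $|S^n|\le4\alpha\|z^+\|$, so the supposition persists.

It holds after the first pass. Indeed, scaling $x^0$ so that all $z_i^0=1$, we get $|S^n|\le2\alpha$ and $z_{\pi_1}^+=-(1-\alpha)N$. Since $\mathcal E$ is proportional to $\|z\|^2$, we conclude that $\rho\ge(1-8\alpha)^{2/n}\ge1-32\alpha/n$. ∎

## B The Original Step Size

The next bound shows that Theorem 2(b) is tight for $\kappa\ge n\log n$. It is in the spirit of results on permuted coordinate descent [10, 11]. The proof uses a stability coupling, as in [18], and compares iterates with earlier iterates, as in [19].

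**Theorem 3.** $\tau_{\rm perm}(\gamma_0)\le8\max\{n,\kappa\}+4n\log_2(n+1)$.

*Proof.* Let $\tilde f_i=f_i-\frac\mu2\|\cdot\|^2$ and $\psi_i(z)=\frac n\mu\tilde f_i^*(-\mu z)$. Each $\psi_i$ is nonnegative, vanishes at $0$, and is $(n/\kappa)$-strongly convex.

At $\gamma_0$ we have $z_i=-\tilde f_i'(\phi_i)/\mu$, so $-n\phi_i\in\partial\psi_i(z_i)$. By (1), a step therefore minimises
$$D=\tfrac12\|S\|^2+\sum_i\psi_i(z_i)$$
over $z_j$. Fix the table at the start of a pass. Visiting $j$ when the sum is $X$ decreases $D$ by
$$F_j(X)=\max_v\big\{\psi_j(z_j)-\psi_j(z_j+v)-\langle X,v\rangle-\tfrac12\|v\|^2\big\},$$
and moves the sum to $X-F_j'(X)$. The function $F_j$ is nonnegative, convex and 1-smooth. So this move is nonexpansive, and $\|F_j'\|^2\le2F_j$.

Choose $v=-rz_j$ with $r=\frac12\min\{1,n/\kappa\}$. Strong convexity gives $F_j(X)\ge r[\psi_j(z_j)+\langle X,z_j\rangle]$. With $D$ evaluated at the start of the pass, it follows that
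$$\sum_jF_j(X)\ge r\big[D-\tfrac12\|X-S^0\|^2\big].\tag{17}$$

Let $X_j$ be the sum just before $j$ is visited, so the expected decrease over the pass is $\Delta=\sum_j\mathbb E F_j(X_j)$. We apply (17) at $\hat S=\frac1{n+1}\sum_{k=0}^n\mathbb E S^k$.

Let $Y^0,\dots,Y^{N}$ be the run with $j$ deleted from the order. Then $X_j$ is a uniformly chosen member of this run. By nonexpansiveness, $\sum_kS^k$ is within $n\|F_j'(X_j)\|$ of $X_j+\sum_kY^k$, whose mean is $(n+1)\mathbb E X_j$. Thus $\|\hat S-\mathbb E X_j\|^2\le2\mathbb E F_j(X_j)$. Smoothness and Jensen's inequality give
$$F_j(\hat S)\le2F_j(\mathbb E X_j)+\|\hat S-\mathbb E X_j\|^2\le4\mathbb E F_j(X_j).\tag{18}$$

It remains to bound $\hat S-S^0$. Let $\Delta_l$ be the expected decrease at step $l+1$. Convexity gives
$$\|X-F_j'(X)-Y\|^2\le\|X-Y\|^2+2F_j(Y).$$
Take $Y=S^l$. Given the first $l$ indices, all later indices have the same law, so $\mathbb E\|S^k-S^l\|^2\le2(k-l)\Delta_l$ for $k>l$.

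Split the positions into blocks $I_i=\{l:2^i\le l+1<2^{i+1}\}$, and suppose $k\in I_t$. For $i<t$, choose $l_i\in I_i$ minimising $\Delta_l$, and put $l_t=k$. Then $l_0=0$ and
$$\mathbb E\|S^{l_{i+1}}-S^{l_i}\|^2\le8\sum_{l\in I_i}\Delta_l.$$
Cauchy–Schwarz gives $\mathbb E\|S^k-S^0\|^2\le8\Delta\log_2(n+1)$. The same bound holds for $\|\hat S-S^0\|^2$.

Combining this with (17) and (18) yields $\Delta\ge D/M$, where $M=4/r+4\log_2(n+1)$. Each iterate satisfies $\|x^k\|^2\le2D/n^2$, and the table is renewed on every pass. So $\rho\le(1-1/M)^{1/n}\le1-1/(nM)$. ∎

## C Optimality With Replacement

Finally, we check that the rate lost in Theorem 2 is the best available to span methods in the iid order. The construction is a tree version of the chains in [17, 20].

A *span method* starts at $0$ and knows every $f_i'(0)$. At each step it may make any finite number of gradient and proximal calls to the sampled term. Its queries and outputs lie in the span of earlier answers.

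**Proposition 1.** *There is a quadratic problem on $\ell_2$ on which every span method in the iid order satisfies $\mathbb E\|x^k-x^*\|^2\ge R\,(1-1/\tau_*)^k$, for a constant $R>0$.*

*Proof.* Index the coordinates by words $\omega$ over $\{1,\dots,n\}$ with no two adjacent letters equal, including the empty word. For each $j$, the pairs $(\omega,j\omega)$ with $\omega$ not starting with $j$ partition the coordinates. Let the Hessian of $f_j$ act on each pair by
$$M=\frac{L+\mu}2I-\frac{L-\mu}2\begin{pmatrix}\cos\varphi&\sin\varphi\\ \sin\varphi&-\cos\varphi\end{pmatrix},$$
which has eigenvalues $\mu$ and $L$.

Define $\alpha>0$ by $N\alpha^2=1-n/\tau_*$. The formula for $\tau_*$ gives
$$(n-2)^2+(\alpha^{-1}+N\alpha)^2=n^2\Big(\frac{\kappa+1}{\kappa-1}\Big)^2.$$
So we can choose $\varphi$ with $(n-2)\cos\varphi+(\alpha^{-1}+N\alpha)\sin\varphi=n\frac{\kappa+1}{\kappa-1}$. Equivalently,
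$$M_{22}+M_{12}/\alpha+N(M_{11}+\alpha M_{12})=0.$$
Add the term $-(M_{11}+\alpha M_{12})x_\emptyset$ to every $f_j$. The minimiser is then $x^*_\omega=\alpha^{|\omega|}$, which lies in $\ell_2$ because $N\alpha^2<1$.

Initially only the empty word is reached. Sampling $j$ reaches $j\omega$ for each reached $\omega$ not starting with $j$. The reached set is then a union of $j$-pairs, so all answers are supported on it.

Let $R_j$ be the sum of $(x^*_\omega)^2$ over unreached words starting with $j$. The squared error is at least $\sum_jR_j$. Sampling $j$ replaces $R_j$ by $\alpha^2\sum_{i\ne j}R_i$. Each step therefore multiplies $\mathbb E\sum_jR_j$ by $1-1/n+N\alpha^2/n=1-1/\tau_*$. ∎
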